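\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calS}{\mathcal{S}}

\title{Greedy Trees Balance Themselves\\ Above a Critical Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The CART criterion favors splits near the edge of a node. A classical remedy multiplies the decrease in impurity by the $\alpha$th power of the product of the daughter proportions. We show that this family of trees has a sharp transition at $\alpha=1$. For every $\alpha>1$, and whatever the data, two consecutive splits on one variable shrink a node by a fixed factor. For $0\le\alpha\le1$, end cuts can continue indefinitely. Three dichotomies follow. First, the worst-case depth of a tree grown on $n$ observations of bounded precision drops from order $n$ to exactly order $(\log n)^2/\log\log n$, uniformly in the dimension $d\ge2$. Second, the worst-case bias in smooth additive models changes from polynomial to exponential in the depth. We find the exact polynomial exponent, which is $3/2$ for CART and Lipschitz components. Third, depth-limited random forests in which a node is sometimes offered a single variable are consistent for every regression function and every design with continuous marginals if and only if $\alpha>1$. For $\alpha>1$ we also obtain a polynomial rate for all sparse additive models of bounded variation with exponentially many independent predictors. These guarantees require no constraint on the split points, no sample splitting, and no sufficient impurity decrease condition.
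\end{abstract}

\section{Introduction}

Trees grown with CART \cite{cart} are the base learners of random forests \cite{rf}, and the usual account of their accuracy is that deep trees have small bias. This presumes that a node becomes small once it has been split many times. But CART has a preference for \emph{end cuts}, which remove a sliver and leave the node almost unchanged \cite{cart,ishwaran,ckt}. Much of the theory of trees and forests therefore relies on one of two devices. One forbids unbalanced splits \cite{meinshausen,ww,wa}. The other assumes that some split of each node removes a fixed fraction of the variance of the regression function. This is the sufficient impurity decrease (SID) condition \cite{chi,mw,xct}.

Klusowski \cite{k19} asked when balance follows from the splitting criterion itself. He proved that the sides of a node shrink exponentially in the number of population-level splits, provided that the regression function is not too flat. The rate depends on the function. He also studied a remedy for end cuts, which he traces to \cite[Section 11.8]{cart}: replace the decrease in impurity $\Delta$ by
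\begin{equation}\label{eq:crit}
\Delta_\alpha=\big(4P(\bt_L)P(\bt_R)\big)^{\alpha}\,\Delta,\qquad \alpha\ge0,
\end{equation}
where $P(\bt_L)$ and $P(\bt_R)$ are the daughter proportions. His bounds for this criterion \cite[Section 11.1]{k19} again depend on the regression function. The case $\alpha=0$ is CART, and $\alpha=1$ is the covariance-driven tree of Zhang and Ma \cite{zm}. We ask three questions about this family.

\begin{itemize}
\item Can a greedy tree be balanced with no constraint on its splits and no assumption on the signal?
\item How fast does the bias decrease with depth in the worst case?
\item For which $\alpha$ is the resulting forest consistent for every regression function?
\end{itemize}

All three answers change at the same value of $\alpha$. The table summarizes Theorems \ref{thm:balance}--\ref{thm:forest}, which give the precise settings.

\begin{center}
\begin{tabular}{l|c|c}
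 & $0\le\alpha\le1$ & $\alpha>1$\\ \hline
Consecutive end cuts on one variable & unbounded & at most one\\
Worst-case depth, $d\ge2$ & $n$ & $(\log n)^2/\log\log n$\\
Squared bias at depth $K$, $\beta$-smooth additive & $K^{-\beta(1+\alpha+2\beta)/(1+\beta)}$ & $e^{-\Theta(K)}$\\
Forest universally consistent & no & yes
\end{tabular}
\end{center}

No value of $\alpha$ prevents an individual end cut, so the transition cannot be seen one split at a time. The criterion is a weighted maximum of centered partial sums of the responses, and the weight vanishes at the ends of the node exactly when $\alpha>1$. An end cut can then win only if its partial sum is far larger than those in the middle. Removing the sliver shifts the node mean, which creates a large partial sum in the middle of what remains. The next split on that variable is therefore balanced.

For additive models without SID, the known risk bounds for CART and for $\alpha=1$ decay like $1/K$ in the depth, and hence like $1/\log n$ \cite{kt,zm}. The closest result with exponential decay is due to Zhang and Luo \cite{zl}, who minimize the larger of the two daughter risks. Their tree must cycle through all $d$ variables, so its exponent is of order $K/d$. They show that the guarantee fails when the variable is chosen greedily. Theorem \ref{thm:sparse} keeps the greedy choice and has an exponent of order $K/S$, where $S$ is the number of relevant variables. Unlike those results, it assumes independent predictors.

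Our constants are not optimized, and they deteriorate as $\alpha\downarrow1$. Our statistical lower bounds concern depth-limited trees, as in \cite{kt,zm}. They make no claim about trees that are grown fully and then pruned.

In the statistical results, the data $(\bX_i,Y_i)$, $1\le i\le n$, are i.i.d.\ copies of $(\bX,Y)\in[0,1]^d\times[-1,1]$. Each coordinate $X_j$ has a continuous distribution, and $f(\bx)=\E[Y\mid\bX=\bx]$. In the deterministic results, the data are arbitrary except that the observed values of each coordinate are distinct. Population trees depend on $Y$ only through $f$, and for them we require only that $f$ be bounded.

\section{Organization}

Sections \ref{sec:notation} and \ref{sec:prelim} fix notation and define the trees. Section \ref{sec:results} states the results on balance, depth and bias. Section \ref{sec:rf} treats random forests, Section \ref{sec:finite} gives finite sample bounds in high dimensions, and Section \ref{sec:class} covers classification. All proofs are in Section \ref{sec:proofs}.

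\section{Notation and definitions}\label{sec:notation}

We write $\Prob$ for the law of $(\bX,Y)$, $\Prob_n$ for the empirical measure, and $\|\cdot\|$ for the $L^2(\Prob)$ norm. The oscillation of $g$ on $A$ is $\omega(g;A)$, and $|I|$ is the length of an interval $I$.

For $\beta>0$, put $\ell=\lceil\beta\rceil-1$. The class $\mathcal H_\beta$ consists of functions on $[0,1]$ whose derivatives of orders $0,\dots,\ell$ are bounded by one, and whose $\ell$th derivative is $(\beta-\ell)$-H\"older with constant one. On an interval of length $h$, such a function is within $h^\beta$ of a polynomial of degree at most $\ell$. The class $\calA_\beta(S)$ consists of sums $\sum_{j\in\calS}f_j(x_j)$ with $\#\calS=S$ and $f_j\in\mathcal H_\beta$.

Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $\alpha$ and, where these appear, on $\beta$ and the precision parameter $b$ of Definition \ref{def:sep}.

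\section{Preliminaries}\label{sec:prelim}

A node $\bt$ is a product of intervals, called its sides. It contains $N(\bt)$ observations with mean response $\overline Y_\bt$. Let $\Q$ be either $\Prob$ or $\Prob_n$, and write $\Q(\bt)=\Q[\bX\in\bt]$ and $\mu_\bt=\E_\Q[Y\mid\bX\in\bt]$. A split $(j,s)$ has daughters $\bt_L=\bt\cap\{x_j\le s\}$ and $\bt_R=\bt\setminus\bt_L$. With $p=\Q(\bt_L)/\Q(\bt)$, its decrease in impurity is $\Delta=p(1-p)(\mu_{\bt_L}-\mu_{\bt_R})^2$.

An \emph{$\alpha$-tree} is grown as follows. Each node is offered a nonempty set $\calM$ of variables, and it is split at a maximizer of \eqref{eq:crit} over $j\in\calM$ and all $s$. Ties are broken by any fixed rule, except that a median split of an offered variable is used when the maximum is zero. The tree is \emph{fully greedy} if every node is offered all $d$ variables.

The \emph{population} tree uses $\Q=\Prob$. The \emph{empirical} tree uses $\Q=\Prob_n$, places thresholds at observed values, does not split nodes with one observation, and predicts $\overline Y_\bt$ on each leaf. The squared bias of a tree $T$ is measured by
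\[
B(T)=\sum_{\text{leaves }\bt}\Prob(\bt)\,\Var[f(\bX)\mid\bX\in\bt].
\]

It is convenient to rewrite the criterion. Put
\[
\gamma=\frac{\alpha-1}{2},\qquad w(p)=\big(4p(1-p)\big)^\gamma,\qquad D(j,s;\bt)=\E_\Q\big[(Y-\mu_\bt)\one\{\bX\in\bt_L\}\big].
\]
Since $D=\Q(\bt)p(1-p)(\mu_{\bt_L}-\mu_{\bt_R})$, we have
\begin{equation}\label{eq:psi}
\Q(\bt)^2\Delta_\alpha=4\Psi^2,\qquad\text{where}\quad\Psi(j,s;\bt)=w(p)\,|D(j,s;\bt)|.
\end{equation}
We set $\Psi=0$ when $p\in\{0,1\}$. Thus the tree maximizes $\Psi$. Write $U_j(\bt)=\max_s\Psi(j,s;\bt)$ and $U(\bt)=\max_jU_j(\bt)$.

\section{Summary of results}\label{sec:results}

\subsection{Balance}

For $\alpha>1$, define
\[
\delta=\tfrac1{10}\,24^{-2/(\alpha-1)}.
\]

\begin{theorem}\label{thm:balance}
\textup{(a)} Let $\alpha>1$. Suppose that $\bt\supset\bt'\supset\bt''$ are consecutive nodes of an empirical or population $\alpha$-tree, and that $\bt$ and $\bt'$ are split on the same variable. Then
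\[
\Q(\bt'')\le(1-\delta)\,\Q(\bt).
\]
\textup{(b)} Let $0\le\alpha\le1$ and let $X$ be uniform on $[0,1]$. For every $K$ and $\epsilon>0$, there is a smooth $f$ whose population $\alpha$-tree has a node of depth $K$ and probability at least $1-\epsilon$.
\end{theorem}

A hard constraint on the split points also gives balance, but it can hide a relevant variable from the tree.

\begin{example}
Fix $\kappa\in(0,1/2)$. Let $\bX$ be uniform and $f(\bx)=g(x_1)+x_2$, where $g\ne0$ is smooth, is supported in $[0,\kappa]$, and has integral zero. Every split on $X_1$ with $p\in[\kappa,1-\kappa]$ has $\Delta=0$. A fully greedy population tree restricted to such proportions splits only on $X_2$, so $B(T)\ge\int g^2$ at every depth. The unrestricted tree with $\alpha>1$ makes the necessary end cut on $X_1$, and its bias decays exponentially by Theorem \ref{thm:bias}.
\end{example}

\subsection{Depth of a fully grown tree}

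When $d\ge2$, a tree can alternate end cuts between variables, and Theorem \ref{thm:balance} does not apply. However, each end cut multiplies the best available value of the criterion by a large factor. This limits how long the alternation can last.

\begin{definition}\label{def:sep}
Responses in $[-1,1]$ are \emph{$b$-separated} if any two are equal or differ by at least $n^{-b}$.
\end{definition}

Class labels $\pm1$ are $0$-separated. If $Y$ has a bounded density, the responses are $4$-separated with probability $1-O(n^{-2})$.

\begin{theorem}\label{thm:depth}
Grow a fully greedy empirical $\alpha$-tree until each leaf has one observation.

\textup{(a)} If $\alpha>1$ and $n\ge16$, then for every $d$ and every data set with $b$-separated responses, the depth is at most
\[
C\,\frac{(\log n)^2}{\log\log n}.
\]
If $d=1$, the depth is at most $1+2\delta^{-1}\log n$ for arbitrary responses.

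\textup{(b)} If $\alpha>1$, then for infinitely many $n$ there is a data set with $d=2$ and responses in $\{-1,0,1\}$ for which the depth is at least $c(\log n)^2/\log\log n$.

\textup{(c)} If $0\le\alpha\le1$, then for every odd $n$ there is a data set with $d=1$ and responses $\pm1$ for which the depth is at least $(n-5)/2$.
\end{theorem}

\begin{remark}
After sorting, each level of a tree costs $O(nd)$ operations. Part (a) therefore makes the standard algorithm nearly linear in the worst case. For $d=1$ and $\alpha=1$, the tree is the Douglas--Peucker algorithm, with vertical distances, applied to the partial sums. Its quadratic worst case is known \cite{hs}, and part (c) is a zigzag example of that familiar kind.
\end{remark}

\subsection{Bias as a function of depth}

Following \cite{k19}, let $\overline F_j(x;\bt)=\E[Y\mid\bX\in\bt,\,X_j=x]$ be the conditional partial dependence function.

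\begin{theorem}\label{thm:bias}
Let $\bX$ be uniform on $[0,1]^d$, let $\beta>0$, and let $T_K$ be a fully greedy population $\alpha$-tree of depth $K\ge1$.

\textup{(a)} If $\alpha>1$ and $f\in\calA_\beta(S)$, every leaf satisfies $\omega^2(f;\bt)\le CS^2e^{-cK/S}$.

\textup{(b)} If $0\le\alpha\le1$ and $f\in\calA_\beta(S)$, every leaf satisfies
\[
\omega^2(f;\bt)\le CS^2(K/S)^{-\theta},\qquad\theta=\frac{\beta(1+\alpha+2\beta)}{1+\beta}.
\]
The exponent is exact: $\sup_{f\in\calA_\beta(1)}B(T_K)\ge cK^{-\theta}$.

\textup{(c)} Let $\alpha>1$, and let $f$ be any function of $S$ variables that lies in $\mathcal H_\beta$ in each variable separately. For $0<\epsilon\le1/2$, every branch reaches, by depth $CS\log^2(1/\epsilon)$, a node on which every $\overline F_j(\cdot\,;\bt)$ has oscillation at most $\epsilon$.
\end{theorem}

Part (b) shows that no finite amount of smoothness makes the exponential bound of \cite{k19} uniform for CART. By part (a), any positive smoothness suffices once $\alpha>1$.

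\begin{remark}
The order $K/S$ in (a) is optimal. For $f=x_1+\dots+x_S$, the arithmetic-geometric mean and Jensen inequalities give $B(T)\ge\frac S{12}\sum_\bt\Prob(\bt)^{1+2/S}\ge\frac S{12}4^{-K/S}$ for every tree of depth $K$.
\end{remark}

\section{Application to random forests}\label{sec:rf}

In this section and the next, the sets $\calM$ are i.i.d.\ across nodes and independent of the data. Let $\widehat Y$ be an average of any number of empirical $\alpha$-trees of maximal depth $K$, all grown on the same data, and put
\[
\xi_n=\sqrt{2^K\log(nd)/n}.
\]
The consistency theorem of \cite[Theorem 4]{k19} uses population splits and assumes that the importance of every relevant variable diverges along each branch. For $\alpha>1$, the following condition on the randomization suffices instead:
\begin{equation}\label{eq:single}
\Pr[\calM=\{j\}]\ge\rho>0,\qquad j=1,\dots,d.
\end{equation}
It holds when $\texttt{mtry}=1$, and when $\texttt{mtry}$ is drawn from a truncated Poisson law as in \cite{atw}. It is the usual way of securing the random-split assumption of \cite{meinshausen,wa}. Those papers also impose balance, which we do not.

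\begin{theorem}\label{thm:forest}
Fix $d\ge2$, assume \eqref{eq:single}, and let $K\to\infty$ and $\xi_n\to0$.

\textup{(a)} If $\alpha>1$, then $\E\|\widehat Y-f\|^2\to0$ for every law of $(\bX,Y)$ on $[0,1]^d\times[-1,1]$ with continuous $X_j$-marginals. If $f$ is $1$-Lipschitz for the $\ell_1$ norm, then
\[
\E\|\widehat Y-f\|^2\le Cd\,\big(e^{-c\rho^2K}+\xi_n\big).
\]
\textup{(b)} If $0\le\alpha\le1$, there is an infinitely differentiable $f$ such that, with $\bX$ uniform, $\liminf_n\E\|\widehat Y-f\|^2>0$.
\end{theorem}

With $K=\lfloor\frac12\log_2n\rfloor$, part (a) gives a polynomial rate. It allows arbitrary interactions and arbitrary dependence, and $\bX$ need not have a density. Examples on which impurity-based trees and forests are inconsistent go back to \cite[Chapter 20]{dgl} and \cite{bdl}. The role of (b) is to locate the threshold.

\section{Finite sample analysis}\label{sec:finite}

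We now let $d$ grow and drop \eqref{eq:single}, so that the criterion itself must find the relevant variables.

\begin{theorem}\label{thm:sparse}
Suppose that the coordinates of $\bX$ are independent and that $f=\sum_{j\in\calS}f_j(x_j)$, where $\#\calS=S$ and each $f_j$ has total variation at most one.

\textup{(a)} Let $\alpha>1$, and suppose $\Pr[j\in\calM]\ge\rho$ for all $j\in\calS$. For all $n\ge2$, $d$ and $K$,
\[
\E\|\widehat Y-f\|^2\le CS\,e^{-c\rho K/S}+C\xi_n.
\]
In particular, if $\log d\le\sqrt n$ and $K=\lfloor\frac14\log_2n\rfloor$, the risk is at most $CS\,n^{-c\rho/S}$.

\textup{(b)} Let $0\le\alpha\le1$, let $\log d\le\sqrt n$, and let $n$ be large. There is such a model, with $S=1$, in which the fully greedy tree has risk at least $c(\log n)^{-(3+\alpha)/2}$ for every $K\le\log_2n$.
\end{theorem}

Part (a) covers a single fully greedy tree, with $\rho=1$, and the default $\texttt{mtry}=\lfloor d/3\rfloor$, with $\rho$ about $1/3$. The upper bounds in Theorems \ref{thm:forest} and \ref{thm:sparse} are proved tree by tree. They therefore also hold under subsampling without replacement, with $n$ replaced by the subsample size.

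Balance is also imposed in \cite{ww} to control the selection bias of node means in high dimensions. Bounds of this kind depend on the number of constraints that define a node; see also \cite{xct}. Theorem \ref{thm:depth} controls that number for an unrestricted, fully grown tree.

\begin{corollary}\label{cor:conc}
Let $\alpha>1$ and $n\ge16$. Outside an event of probability $1/n$, if the responses are $b$-separated, then every node of the tree in Theorem \ref{thm:depth} with $\Prob(\bt)>0$ satisfies
\[
\big|\overline Y_\bt-\E[Y\mid\bX\in\bt]\big|\le C\log n\,\sqrt{\frac{\log(nd)}{N(\bt)}}.
\]
\end{corollary}

\section{Extension to classification trees}\label{sec:class}

For labels $\pm1$, the variance impurity is proportional to the Gini impurity. The excess misclassification risk of the sign of $\widehat Y$ is at most $\|\widehat Y-f\|$. Theorem \ref{thm:forest}(a) therefore gives Bayes consistency for every distribution with continuous marginals.

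The proofs of Theorems \ref{thm:balance}(a) and \ref{thm:depth}(a) use only the fact that $|\cdot|$ is a norm. Coding classes by unit vectors, both results hold for the multiclass Gini impurity, with constants that do not depend on the number of classes.

\section{Proofs and additional results}\label{sec:proofs}

\subsection{What follows an end cut}

For a continuous function $H$ and an interval $I=[a,a']$, define
\[
D_I(u)=H(u)-H(a)-\frac{u-a}{a'-a}\big(H(a')-H(a)\big),\qquad\Psi_I(u)=w\Big(\frac{u-a}{a'-a}\Big)|D_I(u)|.
\]
The \emph{admissible} points are either all interior points of $I$, or the interior points of an equally spaced grid that contains $a$ and $a'$. Let $U(I)$ be the maximum of $\Psi_I$ over them. Borrowing a term from \cite{xct}, call an admissible point \emph{competitive} if $\Psi_I(u)\ge U(I)/2>0$.

This describes consecutive splits of a node $\bt$ on one variable $X_j$. Take $u=\Q[\bX\in\bt,X_j\le s]$ and $H(u)=\E_\Q[Y\one\{\bX\in\bt,X_j\le s\}]$, interpolated linearly in the empirical case. Descendants then correspond to subintervals $I$ whose length is their mass, and $\Psi_I$ is the criterion \eqref{eq:psi}.

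\begin{lemma}\label{lem:key}
Let $\alpha>1$ and $w_0=w(3/5)$. Suppose that a competitive point $u$ cuts off a fraction $p\le\delta$ of $I$, and let $I'$ be the remaining interval. Then
\begin{equation}\label{eq:growth}
U(I')\ge\frac{w_0}{4w(p)}\,\Psi_I(u)\ge6\,\Psi_I(u),
\end{equation}
and every competitive point of $I'$ has relative position in $(\delta,1-\delta)$.
\end{lemma}

\begin{proof}
By rescaling and reflection, assume $I=[0,1]$, $u=p$ and $I'=[p,1]$. Put $M=|D_I(p)|>0$. We have $w_0=0.96^\gamma$ and $w(\delta)\le0.4^\gamma/24\le w_0/24$. Since $p$ is competitive, $U(I)\le2w(\delta)M$. The functions $D_I$ and $D_{I'}$ differ by an affine function, so
\begin{equation}\label{eq:tilt}
D_{I'}(x)=D_I(x)-\frac{1-x}{1-p}\,D_I(p),\qquad x\in I'.
\end{equation}

There is an admissible $m\in[1/2,3/5]$, because a grid has spacing at most $p\le1/10$. Its relative position in $I'$ lies in $[4/9,3/5]$, so its weight is at least $w_0$ in both intervals. Hence $|D_I(m)|\le U(I)/w_0\le M/12$. By \eqref{eq:tilt}, $|D_{I'}(m)|\ge2M/5-M/12\ge M/4$. Therefore $U(I')\ge w_0M/4$, which gives \eqref{eq:growth}.

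Now let $x$ be admissible in $I'$, with relative position $x'=(x-p)/(1-p)$ outside $(\delta,1-\delta)$. Then $w(x')\le w(\delta)$. Also $x'\le x$ and $1-x'\le\frac{10}9(1-x)$, so $w(x')\le(10/9)^\gamma w(x)$. By \eqref{eq:tilt},
\[
\Psi_{I'}(x)\le(10/9)^\gamma U(I)+w(\delta)M\le3(10/9)^\gamma w(\delta)M\le\frac{(4/9)^\gamma M}8<\frac{w_0M}8\le\frac{U(I')}2.
\]
Thus $x$ is not competitive.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:balance}(a)]
A median split leaves at most $2/3$ of the mass in either daughter. Otherwise both splits are competitive. If the first discards a fraction at most $\delta$, then Lemma \ref{lem:key} shows that the second discards more than $\delta$.
\end{proof}

For $\alpha\le1$ we use a different identity. Let $H(x)=(1-x)\varphi(x)$ and $I=[a,1]$ with $a\le1/4$. Then $D_I(u)=(1-u)(\varphi(u)-\varphi(a))$, and so
\begin{equation}\label{eq:stall}
\Psi_I(u)=c_aW_a(u)\,|\varphi(u)-\varphi(a)|,\qquad W_a(u)=(u-a)^\gamma(1-u)^{1+\gamma},
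\end{equation}
where $c_a=(2/(1-a))^{2\gamma}\in[3/8,1]$. Since $-1/2\le\gamma\le0$, the function $W_a$ is decreasing. Among points with the same value of $\varphi$, the criterion prefers the leftmost.

\begin{lemma}\label{lem:stall}
Let $0\le\alpha\le1$ and $\beta>0$. For all small $h>0$ there is a smooth $g\in\mathcal H_\beta$ such that, with $H'=g$:

\textup{(i)} if $a\le1/4$, $I=[a,1]$ and $u>a+h$, then $\Psi_I(u)\le U(I)-ch^{2+\beta}$;

\textup{(ii)} $\inf_y\int_{1/2}^1(g-y)^2\ge ch^\theta$.
\end{lemma}

\begin{proof}
Fix a smooth $\chi$ with values in $[0,1]$, supported in $[1/2,1]$ and equal to one on $[0.6,0.9]$. If $\alpha<1$, define $\kappa$ by $\kappa^{1+\beta}=h^{1+\beta+\gamma}/8$ and put
\[
\varphi(x)=h^{1+\beta}\sin(2\pi x/h)+\kappa^{1+\beta}\chi(x)\sin(2\pi x/\kappa).
\]
If $\alpha=1$, omit the second term and put $\kappa=h$. Let $g=((1-x)\varphi)'$. After division by a constant independent of $h$, it lies in $\mathcal H_\beta$.

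Some point of $(a,a+h]$ has $|\varphi(u)-\varphi(a)|\ge h^{1+\beta}$, and $W_a\ge h^\gamma/2$ on this interval. Thus $U(I)\ge c_ah^{1+\beta+\gamma}/2$.

Let $u>a+h$. If $u\le1/2$ or $\alpha=1$, then $\varphi(u)=\varphi(u-h)$ and $W_a(u)\le(1+h)^{-1/2}W_a(u-h)$. Hence $\Psi_I(u)\le(1+h)^{-1/2}U(I)$. If $u>1/2$ and $\alpha<1$, then $W_a(u)\le\sqrt2$, and for small $h$,
\[
\Psi_I(u)\le c_a\sqrt2\,(2h^{1+\beta}+\kappa^{1+\beta})\le c_ah^{1+\beta+\gamma}/4\le U(I)/2.
\]
This proves (i).

As $h\to0$ we have $\kappa\to0$, and $h=o(\kappa)$ if $\alpha<1$. So $g(x)=2\pi(1-x)\kappa^\beta\cos(2\pi x/\kappa)+o(\kappa^\beta)$ uniformly on $[0.6,0.9]$. Since $\kappa^{2\beta}\ge ch^\theta$, (ii) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:balance}(b) and the lower bound in Theorem \ref{thm:bias}(b)]
Take $f=g(x_1)$ with $Kh\le1/4$. By (i) and induction, each split on the rightmost branch is on $X_1$ and moves the left endpoint by at most $h$. One node of depth $K$ therefore contains $\{x_1>Kh\}$. Taking $h\le\epsilon/K$ proves the first claim. Taking $h=c/K$ and using (ii) proves the second.
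\end{proof}

\subsection{Depth}

\begin{proof}[Proof of Theorem \ref{thm:depth}(a)]
The case $d=1$ follows from Theorem \ref{thm:balance}(a). In general, $U(\bt)=0$ if all responses in $\bt$ agree. Otherwise some increment $(Y_i-\overline Y_\bt)/n$ of $D$ has size at least $n^{-b-1}/2$. All admissible weights lie in $[n^{-\gamma},1]$, so
\begin{equation}\label{eq:range}
\tfrac14n^{-b-1-\gamma}\le U(\bt)\le2.
\end{equation}

We may assume that $n$ is large. Follow a branch, and let $p$ be the fraction of observations discarded at a step. Call the step \emph{large} if $p>\delta$, \emph{small} if $p\le(\log n)^{-1/2}$, and \emph{medium} otherwise. The product of the factors $1-p$ is at least $1/n$. Hence there are at most $\delta^{-1}\log n$ large steps and at most $(\log n)^{3/2}$ medium steps.

Consider a run of consecutive steps none of which is large. It contains no median split, so \eqref{eq:range} applies. By \eqref{eq:growth}, $U$ increases at each step of the run, and a small step multiplies it by at least $c(\log n)^{\gamma/2}$. The run therefore has at most $C\log n/\log\log n$ small steps. There are at most $1+\delta^{-1}\log n$ maximal runs, and the bound follows.
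\end{proof}

In the next two proofs we multiply $D$ by $n$. Its value at position $i$ in a node of size $N$ is then the sum of the first $i$ responses, minus $i/N$ times the sum of all of them.

\begin{proof}[Proof of Theorem \ref{thm:depth}(b)]
We arrange for each end cut to uncover a larger one on the other variable. Let $n$ be a large power of $8$, and put
\[
A=\lceil(\log n)^{2\gamma+1}\rceil,\qquad r=\Big\lfloor\frac{\log n}{4\log A}\Big\rfloor,\qquad M_k=A^k\quad(1\le k\le r).
\]
Thus $M_r\le n^{1/4}$. Only the two orderings of the observations matter, so we specify those.

\emph{Construction.} A block of scale $m\ge\sqrt n$ consists of the following groups, for $1\le k\le r$:
\begin{itemize}
\item a group $Z_k$ of $z=\lfloor m/(\log n)^2\rfloor$ observations with response $0$;
\item groups $G_k^+$ and $G_k^-$ of $M_k$ observations each, with responses $+1$ and $-1$;
\item if $k\ge2$, masking groups $E_k^+$ and $E_k^-$ of $M_k$ observations each, with responses $+1$ and $-1$.
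\end{itemize}
Groups with other indices are empty. Write $\langle G,G'\rangle$ for the list that alternates the elements of two groups, or simply lists $G$ if $G'$ is empty. The ordering of the block by $X_j$, $j=1,2$, begins with the lists
\[
Z_k,\quad\langle E_{k+1}^+,E_{k+1}^-\rangle,\quad\langle G_k^+,E_k^-\rangle,\quad\langle G_k^-,E_k^+\rangle
\]
for $k\equiv j\pmod2$, in increasing order of $k$. It ends with the lists $Z_k,\langle G_k^+,G_k^-\rangle$ for $k\not\equiv j\pmod2$. Each observation appears once in each ordering. The block has total response zero and size $o(m)$.

Use one block for each $m=n/8,n/8^2,\dots$ with $m\ge\sqrt n$. In both orderings, place it so that exactly $m$ observations lie to its right. Fill all other positions with observations of response $0$, each having the same rank in both orderings.

\emph{Claim.} Suppose a node consists of the last $N$ observations, where $4m<N\le8m$. Along its rightmost branch, the $k$th split, for $1\le k\le r$, is on the variable $j\equiv k\pmod 2$ and falls immediately after $G_k^+$. The next split produces a node of the same form for the scale $m/8$.

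The root has this form. There are at least $c\log n$ blocks, so the claim gives depth at least $cr\log n$, as required.

\emph{The first $r$ splits.} Suppose the first $k-1$ splits are as claimed. They have removed $Z_i$ and $G_i^+$ for $i\le k-1$, the groups $E_i^\pm$ for $i\le k$, and $G_i^-$ for $i\le k-3$. In the ordering $j\equiv k$, the groups $G_k^+$ and $G_k^-$ are now unmasked and adjacent. They contribute a tent of height $M_k$ to the partial sums. The tent is at least $z$ positions from both ends of the node.

If $k=1$, the node has total zero. Then $|D|\le1$ except on one tent of height $A$ in each block. The tent of the current block is at relative distance between $1/8$ and $1/4+o(1)$ from the right end. The others are closer to that end and have smaller weight. Since $Aw(1/8)>1$, the maximizer lies on the current tent.

If $k\ge2$, the only unmatched groups are $G_{k-1}^-$ and $G_{k-2}^-$. They contribute at most $2M_{k-1}$ to $|D|$. The alternating lists and the later blocks contribute at most $A$. In either ordering, everything except the current tent therefore contributes at most $3M_k/A$. At the top of the tent, the weighted value is at least $c(\log n)^{-2\gamma}M_k>3M_k/A$. Again the maximizer lies on the tent.

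In both cases $0<D\le2M_k$ at the maximizer. The node mean is $o(1)$, so one step toward the top of the tent raises $D$ by at least $1/2$. This multiplies $D$ by at least $1+1/(4M_k)$ and the weight by at least $1-C/z$. Since $M_r=o(z)$, the maximizer is the top of the tent.

\emph{The last split.} After $r$ splits, all that remains of the block is $G_{r-1}^-\cup G_r^-$. These $\sigma=M_{r-1}+M_r=o(m)$ observations come first in both orderings, and $A=o(\sigma)$. For both variables, the weighted value at relative position $p$ is thus $\sigma\{(1-p)w(p)+o(1)\}$, uniformly in $p$. The function $(1-p)w(p)$ has the unique maximizer $p^*=\gamma/(1+2\gamma)\in(0,1/2)$. So the split falls among the zeros before the next block, and it leaves the last $(1-p^*+o(1))m$ observations. This number lies in $(m/2,m]$, which proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:depth}(c)]
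Let $H(i)=\cos(\pi i/2)$, and let the sorted responses be $H(i)-H(i-1)\in\{-1,1\}$. Consider the node formed by observations $a+1,\dots,n$, with $a$ even and $N=n-a\ge7$. Since $H(n)=0$, its centered partial sum at position $i$ is $H(a+i)-H(a)(1-i/N)$.

At $i=2$ this has size $2-2/N$. For $3\le i\le N-2$, the size is smaller and the weight is no larger. For $i=1$ and $i=N-1$, the size is at most $1+1/N$ and the weight is at most $\sqrt2$ times that at $i=2$. As $\sqrt2(1+1/N)<2-2/N$, the split removes exactly two observations. This repeats $(n-5)/2$ times.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:conc}]
By Theorem \ref{thm:depth}(a), the depth is at most $k=\lceil C(\log n)^2\rceil$. A node is described by a list of at most $k$ triples, each naming an observation, a variable and a side. There are at most $(2nd+1)^k$ such lists.

Fix a list and condition on the observations it names, so that its box $\bt$ is fixed. Condition also on which other observations fall in $\bt$. Their responses are i.i.d.\ with mean $\E[Y\mid\bX\in\bt]$. By Hoeffding's inequality, their centered sum has size at most $\sqrt{2N(\bt)x}$, except with probability $2e^{-x}$. The named observations add at most $2\min\{k,N(\bt)\}\le2\sqrt{kN(\bt)}$. Take $x=k\log(2nd+1)+\log(2n)$ and apply a union bound.
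\end{proof}

\subsection{Bias}

For a function $g$ on $I$, take $H'=g$ and put $V(I)=U(I)/|I|$. Since $w(p)\min\{p,1-p\}\le1$ for all $\alpha\ge0$,
\begin{equation}\label{eq:Vosc}
V(I)\le\omega(g;I).
\end{equation}
For uniform $\bX$, the population quantity $V_j(\bt)=U_j(\bt)/\Prob(\bt)$ equals $V(I)$, with $I$ the $j$th side of $\bt$ and $g=\overline F_j(\cdot\,;\bt)$.

If $f$ is additive, then $g$ equals $f_j$ up to a constant. Splits on other variables then leave the one-dimensional problem for $X_j$ unchanged. Lemma \ref{lem:key} therefore applies to successive splits on $X_j$, even when they are not consecutive in the tree.

\begin{lemma}\label{lem:smooth}
Let $g\in\mathcal H_\beta$, $I\subset[0,1]$ and $\gamma_+=\max\{\gamma,0\}$.

\textup{(i)} For every $\alpha\ge0$, $\omega(g;I)\le CV(I)^{\beta/(1+\beta+\gamma_+)}$.

\textup{(ii)} Let $0\le\alpha\le1$ and $R=16(\ell+1)^4$. If an optimal split cuts off a fraction $p\le1/(2R)$, then $V(I)\le C|I|^\beta p^{1+\beta+\gamma}$.
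\end{lemma}

\begin{proof}
(i) Let $\mu$ be the mean of $g$ on $I$, and let $J\subset I$ be any interval of length $\tau|I|$, with $0<\tau\le1$. Divide the middle third of $J$ into $\ell+1$ equal pieces. Their endpoints have weight at least $c\tau^{\gamma_+}$ in $I$. So the mean of $g-\mu$ on each piece has size at most $CV(I)\tau^{-1-\gamma_+}$.

The largest absolute mean over these pieces is a norm on polynomials of degree at most $\ell$, since a polynomial with all means zero has $\ell+1$ roots. After rescaling $J$, this norm is equivalent to the supremum norm. Approximating $g-\mu$ by such a polynomial gives
\[
\sup_J|g-\mu|\le C\big(\tau^\beta+V(I)\tau^{-1-\gamma_+}\big).
\]
Take $\tau=\min\{1,V(I)^{1/(1+\beta+\gamma_+)}\}$, or let $\tau\to0$ if $V(I)=0$.

(ii) Translate and reflect so that $I$ starts at $0$ and the split is at $h=p|I|$. Let $J=[0,Rh]$, which lies in the left half of $I$. The weight is nonincreasing there, and $w(p)/w(Rp)\le\sqrt R$. Optimality gives $\sup_J|D_I|\le\sqrt R\,|D_I(h)|$.

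On $J$, the function $D_I$ is within $Ch^{1+\beta}$ of a polynomial $q$ of degree at most $\ell+1$ with $q(0)=0$. Markov's inequality for polynomials states that $\sup_J|q'|\le2(\ell+1)^2|J|^{-1}\sup_J|q|$. Hence
\[
|D_I(h)|\le\frac{2(\ell+1)^2}R\sup_J|q|+Ch^{1+\beta}\le\frac12|D_I(h)|+Ch^{1+\beta}.
\]
So $|D_I(h)|\le Ch^{1+\beta}$. Multiply by $w(p)/|I|\le p^\gamma/|I|$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{thm:bias}]
Fix $v\le1/2$, and follow a branch until the first node with $\max_jV_j(\bt)<v$. By Lemma \ref{lem:smooth}(i), each partial dependence function has oscillation at most $Cv^{\beta/(1+\beta+\gamma_+)}$ there. For additive $f$, this node and all its descendants satisfy
\begin{equation}\label{eq:osc}
\omega(f;\bt)\le CSv^{\beta/(1+\beta+\gamma_+)}.
\end{equation}
Every earlier split is on a relevant variable. By \eqref{eq:Vosc}, the side being split has length at least $v^{1/\min\{\beta,1\}}$. So at most $CS\log(1/v)$ of these splits can shrink a side by a fixed factor.

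(a) By Lemma \ref{lem:key}, one of any two successive splits on $X_j$ shrinks its side by the factor $1-\delta$. The branch therefore stops by depth $CS\log(1/v)$. Take $v=e^{-cK/S}$ in \eqref{eq:osc}.

(b) Put $\nu=1+\beta+\gamma$. At most $CS\log(1/v)$ splits have smaller proportion $p>1/(2R)$. For any other split, Lemma \ref{lem:smooth}(ii) gives $p|I|^{\beta/\nu}\ge cv^{1/\nu}$. Both daughters have length at most $(1-p)|I|$, so $|I|^{\beta/\nu}$ decreases by at least $(\beta/\nu)p|I|^{\beta/\nu}\ge cv^{1/\nu}$. The branch therefore stops by depth $CSv^{-1/\nu}$. Take $v=(CS/K)^\nu$ in \eqref{eq:osc}, and note that $2\nu\beta/(1+\beta)=\theta$.

In (a) and (b), if the chosen $v$ exceeds $1/2$, then $K\le CS$ and the bound is trivial.

(c) At most $CS\log(1/v)$ steps discard more than a fraction $\delta$. By \eqref{eq:growth}, every other step multiplies $\max_jV_j$ by at least $6$. This quantity stays in $[v,2]$, so a run of such steps has length at most $C\log(1/v)$. The branch stops by depth $CS\log^2(1/v)$. Take $v=c\,\epsilon^{(1+\beta+\gamma)/\beta}$.
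\end{proof}

\subsection{Empirical trees and forests}

We use a standard consequence of symmetrization, the maximal inequality for finite classes, and the bounded differences inequality \cite[Section 3]{bbl}. Suppose a class of sets picks out at most $e^L$ subsets from any $n$ points, with $L\ge1$. Then
\[
Z=\sup_A\Big(\big|(\Prob_n-\Prob)\one\{\bX\in A\}\big|+\big|(\Prob_n-\Prob)\,Y\one\{\bX\in A\}\big|\Big)
\]
satisfies
\begin{equation}\label{eq:vc}
\E Z\le C\sqrt{L/n},\qquad\Pr\Big[Z>C\sqrt{(L+\log n)/n}\Big]\le1/n.
\end{equation}
From now on, $\mu_\bt$, $\Psi$, $U_j$ and $V_j$ denote population quantities.

\begin{lemma}\label{lem:emp}
Let $\alpha\ge0$, and let $T$ be an empirical $\alpha$-tree of maximal depth $K$.

\textup{(i)} We have $\E\|\widehat Y-f\|^2\le\E B(T)+C\xi_n$. Also $\E\sup_A|\Prob_n(A)-\Prob(A)|\le C\xi_n$, where $A$ ranges over unions of leaves of trees of depth at most $K$.

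\textup{(ii)} Let $1\le k\le K$ and $\eta=C(k\log(nd)/n)^{1/4}$. The following holds on an event that depends only on the data and has probability at least $1-1/n$. Every node of depth less than $k$ with $\Prob(\bt)>\eta$ is split, and its split satisfies
\[
\Psi(\hat\jmath,\hat s;\bt)\ge\max_{j\in\calM}U_j(\bt)-\eta.
\]
\end{lemma}

\begin{proof}
(i) Unions of leaves pick out at most $(2d(n+1))^{2^K}$ subsets, so $\E Z\le C\xi_n$ for this class. By Jensen's inequality it suffices to treat one tree. Its squared error is $B(T)+\sum_\bt\Prob(\bt)(\overline Y_\bt-\mu_\bt)^2$. We have $|\overline Y_\bt-\mu_\bt|\le2$ and
\[
\Prob(\bt)|\overline Y_\bt-\mu_\bt|\le\big|(\Prob_n-\Prob)\one\{\bX\in\bt\}\big|+\big|(\Prob_n-\Prob)\,Y\one\{\bX\in\bt\}\big|.
\]
Grouping the leaves by the signs of these deviations bounds the sum by $8Z$.

(ii) Intersections of $k$ coordinate half-spaces pick out at most $(2d(n+1))^k$ subsets. For this class, work on the event $Z\le\epsilon=C\sqrt{k\log(nd)/n}$ from \eqref{eq:vc}. We may assume $\epsilon\le1$. A node with one observation has probability at most $\epsilon+1/n\le\eta$.

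For either measure, let $x,y$ be the masses of the two daughters, and let $x',y'$ be the integrals of $Y$ over them. The criterion is
\[
\Big(\frac{4xy}{(x+y)^2}\Big)^\gamma\,\frac{|x'y-y'x|}{x+y},
\]
a function on the convex set $\{|x'|\le x,\ |y'|\le y,\ x+y\le1\}$. The second factor is Lipschitz and is at most $2\min\{x,y\}$. The first factor, $w$, has gradient at most $Cw/\min\{x,y\}$. The product therefore has local Lipschitz constant at most $Cw$.

If $\gamma\ge0$, then $w\le1$, so the empirical and population values differ by at most $C\epsilon$. If $\gamma<0$, then $w\le\min\{x,y\}^\gamma$. When both population masses are at least $2\epsilon$, integrating along a segment bounds the difference by $C\epsilon^{1+\gamma}$. Otherwise both values are at most $C\epsilon^{1+\gamma}$. In all cases the difference is at most $C\sqrt\epsilon\le\eta/2$, uniformly over splits. The claim follows.
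\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:forest}]
(a) We use the hyperplane argument for median and quantile trees \cite{dgl,scornet,k19}, with Theorem \ref{thm:balance} supplying the balance.

Fix $j$ and $z\in(0,1)$, and condition on the data. Say that a node \emph{straddles} $z$ if $z$ is interior to its $j$th side. A split on $X_j$ has at most one straddling daughter. Let $\bt$ be a straddling node. With conditional probability at least $\rho^2$, both $\bt$ and its straddling daughter, if there is one, are offered only $X_j$. By Theorem \ref{thm:balance}(a), the straddling nodes two levels below $\bt$ then have total empirical mass at most $(1-\delta)\Prob_n(\bt)$. In any case their mass is at most $\Prob_n(\bt)$.

By induction, the straddling nodes of depth $K$ have expected empirical mass at most $(1-\delta\rho^2)^{\lfloor K/2\rfloor}$. Leaves of smaller depth hold one observation each, so their total mass is at most $2^K/n$. Pass to $\Prob$ by Lemma \ref{lem:emp}(i) and integrate over $z$. Writing $I_j(\bt)$ for the $j$th side, we get
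\[
\E\sum_\bt\Prob(\bt)\,|I_j(\bt)|\le C\big(e^{-c\rho^2K}+\xi_n\big).
\]
If $f$ is $1$-Lipschitz, its variance on $\bt$ is at most $\sum_j|I_j(\bt)|$. Lemma \ref{lem:emp}(i) now gives the stated rate.

For general $f$, note that $\sqrt{B(T)}$ is the $L^2$ distance from $f$ to a subspace. Replacing $f$ by $\tilde f$ changes it by at most $\|f-\tilde f\|$. Lipschitz functions are dense in $L^2$, so $\E B(T)\to0$.

(b) Constants may depend on $d$ in this part. For $x<1/4$, put $\tau(x)=1/(1/4-x)$ and $\varphi(x)=e^{-\sqrt{\tau(x)}}\sin\tau(x)$. For $x\ge1/4$, put $\varphi(x)=0$. Then $g=((1-x)\varphi)'$ is infinitely differentiable. Let $\zeta\ne0$ be smooth, with support in $[1/2,1]$ and integral zero. Define
\[
f(\bx)=c_0\Big(\sum_{j=1}^dg(x_j)+\zeta(x_1)\zeta(x_2)\Big),
\]
with $c_0>0$ chosen so that $|f|\le1$.

Consider a node whose sides run from $a_j<1/4$ to $1$. The product term does not contribute to $D$, so the criterion for $X_j$ is \eqref{eq:stall} times a factor bounded away from zero. Put $\tau_0=\tau(a_j)$. Some $u'$ with $\tau(u')\in(\tau_0,\tau_0+2\pi]$ satisfies
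\[
|\varphi(u')-\varphi(a_j)|\ge|\varphi(a_j)|+e^{-\sqrt{\tau_0+2\pi}}.
\]
Any $u$ with $\tau(u)>\tau_0+4\pi$ or $u\ge1/4$ satisfies
\[
|\varphi(u)-\varphi(a_j)|\le|\varphi(a_j)|+e^{-\sqrt{\tau_0+4\pi}}.
\]
Moreover $W_{a_j}(u)\le W_{a_j}(u')$ and $W_{a_j}(u')\ge3/4$. Eventually $K\le\log_2n$. So if $\tau_0\le4+4\pi K$, the criterion at any such $u$ falls short of $U_j$ by at least $e^{-C\sqrt{\log n}}$. For large $n$ this exceeds the $\eta$ of Lemma \ref{lem:emp}(ii) with $k=K$.

On the event of that lemma, each split on the rightmost branch of every tree therefore raises one $\tau(a_j)$ by at most $4\pi$. Every tree has a leaf containing $[1/4,1]^d$, so $\widehat Y$ is constant on this cube. Since $f$ is not constant there, the risk stays bounded away from zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sparse}]
(a) The tree depends on each coordinate only through comparisons. By the probability integral transform, we may take $\bX$ uniform. We may also assume $\xi_n\le1$. Put $k=\lfloor K/20\rfloor$ and $v=e^{-c_1\rho k/S}$, where $c_1\le\log2$ is a small constant. If $v>1/2$ the bound is trivial, so assume $v\le1/2$. Fix data in the event of Lemma \ref{lem:emp}(ii).

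Follow the branch of a point $\bx$ for $k$ steps. Stop earlier at a node that is \emph{flat}, meaning $\max_jV_j(\bt)<v$, or \emph{light}, meaning $\Prob(\bt)<2\eta/v$. The leaves of $T$ refine the resulting partition, so it suffices to bound the squared bias of that partition.

\emph{Light nodes.} They have total probability at most $2^{k+1}\eta/v$. Since $1/v\le2^k$ and $\log(nd)/n\le2^{-K}$, this is at most $C4^k(k2^{-K})^{1/4}\le Ce^{-cK}$.

\emph{Flat nodes.} Divide the $j$th side into $m\ge2$ equal pieces. By the bound on total variation, the average variance of $f_j$ within the pieces is at most $1/m$. Interior endpoints have weight at least $m^{-\gamma}$, so the mean on each piece is within $2m^{1+\gamma}v$ of the overall mean. The variance of $f_j$ is thus at most $1/m+4m^{1+\alpha}v^2$. With $m=\lceil v^{-2/(2+\alpha)}\rceil$ and independence, the variance of $f$ on the node is at most $CSv^{2/(2+\alpha)}$.

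\emph{Branches that do not stop early.} Call a step before stopping \emph{good} if $\max_{j\in\calM}V_j(\bt)\ge v$. Given the past, each step is good with probability at least $\rho$, because the node is not flat. Because the node is not light, Lemma \ref{lem:emp}(ii) shows that at a good step
\[
\Psi(\hat\jmath,\hat s;\bt)/\Prob(\bt)\ge\tfrac12\max_{j\in\calM}V_j(\bt)\ge v/2.
\]
So the split is competitive for its variable, and $V_{\hat\jmath}(\bt)\ge v/2$. In particular $\hat\jmath\in\calS$.

Suppose a good split on $X_j$ discards a fraction at most $\delta$. By \eqref{eq:growth}, $V_j\ge3v$ afterward, and $V_j$ does not change until $X_j$ is split again. That next split is therefore good, if it occurs before stopping. By Lemma \ref{lem:key} it discards more than $\delta$. Hence any two successive good splits on $X_j$ shrink its side by the factor $1-\delta$.

Let $E_j$ be the set of $x$ such that $f_j$ has variation at least $v/2$ on $[x-v^2,x+v^2]\cap[0,1]$. The integral of this variation over $x$ is at most $2v^2$, so $E_j$ has measure at most $4v$. Suppose $x_j\notin E_j$ for all $j\in\calS$. By \eqref{eq:Vosc}, the side split at each good step is longer than $v^2$. There are thus at most $CS\log(1/v)\le\rho k/2$ good steps, if $c_1$ is small enough. By comparison with a binomial variable and Chernoff's bound, the branch makes all $k$ steps with probability at most $e^{-\rho k/8}$.

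All conditional variances are at most one. Adding the contributions gives
\[
\E B(T)\le Ce^{-cK}+CSv^{2/(2+\alpha)}+4Sv+e^{-\rho k/8}+1/n.
\]
Lemma \ref{lem:emp}(i) completes the proof.

(b) Take $\bX$ uniform and $f=g(x_1)$, with $g$ from Lemma \ref{lem:stall} for $\beta=1$ and $h=1/(4\log_2n)$. This $g$ has total variation at most one. The gap $ch^3$ in Lemma \ref{lem:stall}(i) exceeds $\eta$ for large $n$. On the event of Lemma \ref{lem:emp}(ii), each split on the rightmost branch is therefore on $X_1$ and advances by at most $h$. The tree is constant on $\{x_1>1/4\}$, and Lemma \ref{lem:stall}(ii) gives the bound with $\theta=(3+\alpha)/2$.
\end{proof}

\end{document}
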